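# The Sample Complexity of Privacy Watchdogs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A privacy watchdog releases a record when its log-lift is small and erases it otherwise. We determine how much data is needed to learn one, with no model for the lift. The features take $k$ values, the learner competes with the best $\varepsilon$-lift private rule in a class of VC dimension $d$, and the private attribute is known for only $n$ of the $N$ training records. We find the minimax excess leakage, up to constant factors, for all $k,d,n,N$. With $L=\log(ek/d)$, excess leakage $\delta$ costs $\Theta\big(k/(\delta L)+k/(\delta^2L^3)\big)$ labeled records, whereas estimating the lift costs $\Theta(k/\delta^2)$. The first term can be supplied entirely by unlabeled records. For fixed $\delta$ and $d$, order $k/\log k$ records are then needed in total, but only $k^{1-\Theta(\sqrt\delta)}$ of them must include the private attribute. This answers a question of Hsu, Asoodeh, and Calmon.**

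## I. Introduction

A curator wants to release the features $X$ of incoming individuals while protecting a correlated attribute $S$. She does not know $P_{S,X}$. She holds $N$ past records, of which $n$ are *labeled* with their value of $S$. Hsu, Asoodeh, and Calmon [1] proposed that she train a *privacy watchdog*. She estimates the log-lift

$$i(s,x)=\log\frac{P_{S|X}(s|x)}{P_S(s)},$$

releases $x$ if $|i(s,x)|\le\varepsilon$ for every $s$, and hides it otherwise. They noted that this rule uses only a thresholded version of $i$, and they left open how many samples can be saved as a result. How much data does the curator need before she can trust her watchdog?

Thresholding can help when a good release set is simple even though the lift is not. We therefore give the curator a class of candidate release sets and assume nothing about $P_{X|S}$. Her rule must be nearly private, and it must release nearly as much as the best private candidate.

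We solve this problem up to constant factors in all regimes (Theorem 1 and Table I). Three conclusions follow.

1. With labeled data alone, thresholding saves a factor of up to $\log^3(ek/d)$, and never more.
2. Unlabeled data make the saving in labels polynomial. This holds even when they are so few that most symbols never appear. In ordinary agnostic classification, by contrast, unlabeled data do not change the minimax rate.
3. The alphabet size cannot be avoided. Even with a single candidate, a useful learner with $o(k/\log k)$ records can be made to release a constant fraction of records that determine $S$ exactly.

| Task, at accuracy $\delta$ | Order of labeled samples |
|---|---|
| Estimate the lift, i.e., learn each $P_{X\mid S=s}$ in total variation | $k/\delta^2$ |
| Estimate one hockey-stick divergence [8] | $k/(\delta^2\log k)$ |
| Learn a watchdog (this paper) | $k/(\delta L)+k/(\delta^2L^3)$ |
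| The same, with order $k/(\delta L)$ unlabeled records and $\delta\gg L^{-2}$ | $kL\,(d/ek)^{\Theta(\sqrt\delta)}$ |

TABLE I: Sample complexities, with $L=\log(ek/d)$.

Watchdogs have been optimized for a known distribution in [3], [4], and learned by fitting a parametric family to the log-lift in [2]. General mechanisms designed from samples are analyzed in [5], [6] through the accuracy of the empirical distribution. The closest results concern a single mechanism. Gilbert and McMillan [7] test approximate differential privacy with $O(k/\delta^2)$ samples and prove a $k^{1-o(1)}$ lower bound. Liu and Oh [8] obtain the second row of Table I for sample sizes polynomial in $k$. Related composite tests appear in [9], [10], and Juditsky and Nemirovski [11] showed that testing positivity can be as hard as estimation up to logarithms. To our knowledge, neither the dependence on $d$ nor the role of unlabeled records was known.

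Our proofs belong to the polynomial method for functional estimation [12]–[16]. From it we take unbiased polynomial estimators, pilot samples, and moment-matching priors. The growth of Chebyshev polynomials outside an interval was used for support size in [15], [17]. The main new ingredients are a two-variable score that normalizes labeled counts by unlabeled ones without estimating $P_X$, and a lower bound that covers release sets outside the class.

Section II states the problem and the main theorem. Section III constructs the learner, and Section IV gives the lower bounds. Proofs are in the Appendix.

### A. Notation

We fix $\varepsilon>0$ and a prior $\pi=P_S$ with full support on a finite set $\mathcal S$, where $|\mathcal S|\ge2$. The letters $c,C$ denote positive constants that depend only on $(\varepsilon,\pi)$ and may change between occurrences. The same dependence is allowed in $\Theta(\cdot)$. Throughout,

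$$|\mathcal X|=k\ge2,\qquad 1\le d\le k,\qquad L=\log(ek/d).$$

We write $z_+=\max\{z,0\}$, and $[z]_\tau$ for $z$ clipped to $[-\tau,\tau]$. The hockey-stick divergence is $\mathsf E(p\|q)=\sum_y(p(y)-e^\varepsilon q(y))_+$. The Chebyshev polynomial $T_J$ satisfies $|T_J|\le1$ on $[-1,1]$, $T_J(1+z)\ge1+J^2z$ for $z\ge0$, and $|T_J(z)|\le(2|z|+1)^J$ on $\mathbb C$.

## II. Learning a Privacy Watchdog

### A. Reliable Learners

For $h\subseteq\mathcal X$, let $Y_h=X$ if $X\in h$, and $Y_h=\perp$ otherwise. This is equivalent to the mechanism of [1], which replaces a flagged record by an independent draw from $\mathcal X\setminus h$.

**Definition 1.** The *excess leakage* of $h$ is

$$\Delta(h)=\max_{s}\max\big\{\mathsf E(P_{Y_h|S=s}\|P_{Y_h}),\ \mathsf E(P_{Y_h}\|P_{Y_h|S=s})\big\}.\tag{1}$$

Thus $\Delta(h)=0$ exactly when $Y_h$ is $\varepsilon$-lift private, including at the erasure symbol. The condition $\Delta(h)\le\delta$ is the usual $(\varepsilon,\delta)$ relaxation, as in [2].

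A *learner* receives $N$ i.i.d. records, of which $n$ are labeled, where $1\le n\le N$. It may randomize, and it may output any set $\hat h\subseteq\mathcal X$.

**Definition 2.** For a class $\mathcal H$ of subsets of $\mathcal X$, let

$$\mathrm{OPT}=\max\{P_X(h):h\in\mathcal H\cup\{\emptyset\},\ \Delta(h)=0\}.$$

A learner is *$(\delta,\alpha)$-reliable* for $\mathcal H$ if, for every $P_{X|S}$, with probability at least $3/4$,

$$\Delta(\hat h)\le\delta\quad\text{and}\quad P_X(\hat h)\ge\mathrm{OPT}-\alpha .$$

### B. The Main Theorem

Define

$$r(n,N)=\min\left\{1,\ \frac{k}{NL}+\frac1{L^2}\,\psi\!\left(\frac n{kL}\right)\right\},\qquad 
\psi(z)=\begin{cases}\log^2(e/z),&z\le1,\\ z^{-1/2},&z\ge1.\end{cases}\tag{2}$$

Rescaling $n$ and $N$ by constant factors changes $r=r(n,N)$ by at most a constant factor.

**Theorem 1.** *For all $k,d,n,N$:*

1) *Every class of VC dimension at most $d$ has a $(Cr,Cr)$-reliable learner.*
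2) *Some class of VC dimension at most $d$ has no $(cr,1/10)$-reliable learner.*
3) *The bound in part 2, evaluated at $(k,d)=(k_0,1)$, holds for every class that contains a set with at least $k_0\ge2$ elements.*

*Proof.* See Appendices C and E. □

By part 3, the rate is tight for *each* class with $d\le k^{0.99}$ that contains a set of size at least $k/2$. The proof also shows that, on an infinite alphabet, no sample size suffices for a class containing an infinite set.

The two sample sizes enter (2) through separate terms. Solving for them gives the following.

**Corollary 1.** *Let $\delta\le c$ and $\alpha\in[\delta,1/10]$. For the worst class of VC dimension at most $d$, the following are necessary and sufficient for $(\delta,\alpha)$-reliability.*

1) *If every record is labeled,*
$$n=\Theta\left(\frac{k}{\delta L}+\frac{k}{\delta^2L^3}\right).$$
2) *If unlabeled records are allowed and $\delta\ge C/L^2$,*
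$$N=\Theta\left(\frac k{\delta L}\right)\quad\text{and}\quad n=kL\left(\frac d{ek}\right)^{\Theta(\sqrt\delta)}.$$

At $d=k$, part 1 gives $k/\delta^2$, the cost of estimating the lift. The gain from thresholding is therefore of order $\min\{L/\delta,L^3\}$. Part 2 matters because labels are the sensitive part of the data: the fraction of individuals who must disclose $S$ can be polynomially small in $k/d$.

## III. Certifying Lift Privacy from Data

Our learner tests every candidate and keeps the one that releases the most among those that pass. There can be $e^{dL}$ candidates, so each test needs an exponentially small error probability.

Each divergence in (1) reduces to the following model (Appendix C). For each of at most $k$ symbols $y$, we observe independent counts

$$A_y,A_y'\sim\mathrm{Poi}(a_y),\qquad B_y,B'_y\sim\mathrm{Poi}(b_y),\qquad M_y,M'_y\sim\mathrm{Poi}(m_y),$$

whose unknown means satisfy

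$$\sum_y m_y\le N,\qquad \lambda_y:=a_y+b_y\le\rho m_y,\qquad \rho:=n/N\le1.\tag{3}$$

Here $n$ and $N$ may be real. With $u_y=a_y-b_y$, privacy means that $u_y\le0$ for all $y$, and leakage is proportional to $\sum_y(u_y)_+$. We drop the index $y$ when discussing one symbol.

### A. Unbiased Scores

Define statistics $U_{ij}$ by

$$(1+z)^A(1-z)^B(1+z')^M=\sum_{i,j}U_{ij}\frac{z^iz'^j}{i!\,j!}.$$

For a power series $F(u,m)=\sum c_{ij}u^im^j$ with real coefficients, put $\hat F=\sum c_{ij}U_{ij}$. This is a finite sum for each value of the counts. The next lemma is the classical Poisson–Charlier variance formula in Gaussian form.

**Lemma 1.** *Let $F$ be entire of exponential type. Let $\zeta_1,\zeta_2$ be independent standard complex Gaussians, with $\mathbb E|\zeta_i|^2=1$. Then*

$$\mathbb E\hat F=F(u,m),\qquad \mathbb E\hat F^2=\mathbb E\big|F(u+\sqrt\lambda\,\zeta_1,\ m+\sqrt m\,\zeta_2)\big|^2 .$$

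*Proof.* See Appendix A. □

### B. The Certificate

To estimate leakage, one must approximate $u_+$. To certify privacy, it is enough to have a function that is small for $u\le0$ and at least a multiple of $u$ for $u>0$. It may overshoot by any amount. When labels are plentiful, we use

$$F(u)=\eta\cosh\sqrt{u/\eta}.\tag{4}$$

This lies in $[-\eta,\eta]$ for $u\le0$ and exceeds $u/2$ for $u>0$. For $u\le0$, the second moment of its estimator is at most $2\eta^2\exp(\frac32(\lambda/\eta^2)^{1/3})$. We can afford an exponent of order $L$, so we can take $\eta$ of order $\sqrt{\lambda/L^3}$. This explains the cube.

When labels are scarce, only a low degree $J$ in $u$ is affordable. A polynomial of that degree must then be fitted to the range $|u|\le\rho m$ of each symbol, although $m$ is unknown and the count $M$ may usually be zero. We put the normalization inside the function being estimated:

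$$F(u,m)=\frac{\rho(m+\beta)}{J^2}\,T_J\!\left(1+\frac{u\,\chi(m/\beta)}{\rho\beta}\right),\qquad \chi(z)=\frac1z\left(1-\frac{\sin\sqrt z}{\sqrt z}\right).\tag{5}$$

The function $\chi$ is comparable to $1/(1+z)$ on $[0,\infty)$, but it is entire and grows slowly. This permits $\beta$ of order $J^2/L$. The two terms of the prefactor in (5) then give the two terms of (2).

**Proposition 1.** *Let $D=dL+\log(80|\mathcal S|)$. In the model (3), there is a test with error probability at most $e^{-D}$ that accepts when all $u_y\le0$ and rejects when $\sum_y(u_y)_+>Cn\,r(n,N)$.*

*Proof.* See Appendix B. □

The test uses only samples of a mechanism's output. It therefore also applies simultaneously to any $e^{dL}$ channels with at most $k$ outputs each, such as the subset-merging mechanisms of [4].

## IV. Limits of Data-Driven Watchdogs

### A. Hidden Violations

A learner can erase individual symbols that look suspicious, so a lower bound for testing does not suffice. We need a safe population of symbols that is indistinguishable from one in which *almost every* symbol is unsafe. In the next lemma, $w\ge0$ will mean safe.

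**Lemma 2.** *Let $J\ge1$ be an integer, $W>0$, and $0<\eta\le W/(1600J^2)$. There are random variables $w^{(0)}\in[0,W]$ and $w^{(1)}\in[-\eta,W]$ with the following properties.*

1) *$\Pr(w^{(1)}=-\eta)\ge0.99$, and $\mathbb E|w^{(i)}|\le3\eta$ for $i=0,1$.*
2) *Let $\nu(w)$ be a nonnegative vector, affine in $w\in[-\eta,W]$, with slope $\nu'$ and $\nu(W)>0$. Suppose that*
$$4W^2\sum_i\frac{\nu_i'^2}{\nu_i(W)}\le\xi\le J .$$
*Draw independent Poisson counts with means $\nu(w)$. The laws of the counts under $w=w^{(0)}$ and $w=w^{(1)}$ are within total variation $(e\xi/J)^{J/2}$.*

*Proof.* See Appendix D. □

We divide the alphabet into about $d$ blocks and make each block safe or unsafe at random. A reliable learner would recover most of these choices, which Lemma 2 rules out. Letting $w$ change the mass of a symbol gives the first term of (2). Letting it change only the posterior gives the second term, which holds even when $P_X$ is known.

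### B. Records That Reveal the Secret

In that construction, unsafe symbols exceed the threshold only slightly. The barrier at $k/\log k$ remains even if the curator only wants to avoid complete disclosure.

**Proposition 2.** *Let $k\ge C$ and $N\le ck/\log k$. Suppose that, whenever $X$ itself is $\varepsilon$-lift private, a learner achieves $P_X(\hat h)\ge0.9$ with probability at least $3/4$. Then for each $s$ there is a distribution under which, with probability at least $2/3$,*

$$P_X\{x\in\hat h:\ P_{S|X}(s|x)=1\}\ge c .$$

*Proof.* See Appendix F. □

Hence a dimension-free guarantee for a neural watchdog must rest on an assumption about the data. A small network and a simple safe set do not suffice.

We close with the scope of these results. The guarantee protects fresh records passed through the learned rule, and it does not cover the training records. The learner searches $\mathcal H$ exhaustively, and we have not optimized the dependence on $\varepsilon$ and $\pi$.

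## References

[1] H. Hsu, S. Asoodeh, and F. P. Calmon, "Information-theoretic privacy watchdogs," in *Proc. IEEE ISIT*, 2019.

[2] H. Hsu, S. Asoodeh, and F. P. Calmon, "Obfuscation via information density estimation," arXiv:1910.08109, 2019.

[3] P. Sadeghi, N. Ding, and T. Rakotoarivelo, "On properties and optimization of information-theoretic privacy watchdog," in *Proc. IEEE ITW*, 2020.

[4] M. A. Zarrabian, N. Ding, and P. Sadeghi, "On the lift, related privacy measures, and applications to privacy–utility trade-offs," *Entropy*, 2023.

[5] M. Diaz, H. Wang, F. P. Calmon, and L. Sankar, "On the robustness of information-theoretic privacy measures and mechanisms," *IEEE Trans. Inf. Theory*, 2020.

[6] L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund, "Privacy mechanism design based on empirical distributions," arXiv:2509.22428, 2025.

[7] A. Gilbert and A. McMillan, "Property testing for differential privacy," arXiv:1806.06427, 2018.

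[8] X. Liu and S. Oh, "Minimax rates of estimating approximate differential privacy," arXiv:1905.10335, 2019.

[9] C. L. Canonne, A. Jain, G. Kamath, and J. Li, "The price of tolerance in distribution testing," in *Proc. COLT*, 2022.

[10] L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan, "Testing imprecise hypotheses," arXiv:2510.20717, 2025.

[11] A. Juditsky and A. Nemirovski, "On nonparametric tests of positivity/monotonicity/convexity," *Ann. Statist.*, 2002.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[13] G. Valiant and P. Valiant, "The power of linear estimators," in *Proc. IEEE FOCS*, 2011.

[14] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[15] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

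[16] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Trans. Inf. Theory*, 2018.

[17] R. Ferreira Pinto Jr. and N. Harms, "Testing support size more efficiently than learning histograms," in *Proc. ACM STOC*, 2025.

## Appendix

### A. Proof of Lemma 1

Let $\Phi(z,z')=(1+z)^A(1-z)^B(1+z')^M$. The Poisson generating function gives $\mathbb E\Phi(z,z')=e^{uz+mz'}$ and

$$\mathbb E[\Phi(z,z')\Phi(t,t')]=\exp\{u(z+t)+\lambda zt+m(z'+t')+mz't'\}.$$

Put $\tilde u=u+\sqrt\lambda\zeta_1$ and $\tilde m=m+\sqrt m\zeta_2$. For real arguments, the right side equals $\mathbb E[e^{z\tilde u+z'\tilde m}\,\overline{e^{t\tilde u+t'\tilde m}}]$. Comparing coefficients proves the lemma for polynomials.

For $F$ of exponential type, Cauchy's estimates show that $\sum|c_{ij}||\tilde u|^i|\tilde m|^j$ grows at most exponentially, so it is square integrable. The Taylor polynomials of $F$ thus converge in Gaussian $L^2$. By the polynomial case, their estimators are Cauchy in $L^2$. They also converge pointwise to $\hat F$, so both identities pass to the limit.

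### B. Proof of Proposition 1

Both tests below use a statistic

$$\Gamma=\sum_y\big([Z_y]_\tau+G_y\big),$$

where $Z_y$ and $G_y\ge0$ are functions of the counts of symbol $y$. We show that:

- (i) $\mathbb E\Gamma\le Cnr$ if all $u_y\le0$;
- (ii) $\mathbb E\Gamma\ge\frac1{16}\sum_y(u_y)_+-Cnr$ always;
- (iii) $|\Gamma-\mathbb E\Gamma|\le Cnr$ with probability at least $1-e^{-D}$.

Accepting when $\Gamma\le2Cnr$ then proves the proposition. We repeatedly use

$$|\mathbb E[Z]_\tau-\mathbb EZ|\le\mathbb EZ^2/\tau,\qquad 1\le D\le CkLe^{-L}.$$

*Concentration.* Suppose that $G=\sum_yG_y$ depends on counts of total mean $\Lambda$, and changes by at most $\kappa$ when one count changes by one. Then, with probability at least $1-e^{-D}$,

$$|\Gamma-\mathbb E\Gamma|\le C\big(\tau\sqrt{kD}+\kappa\sqrt{\Lambda D}+\kappa D\big).\tag{6}$$

Indeed, Hoeffding's inequality handles the clipped sum. For $G$, realize the counts as the histogram of the first $V\sim\mathrm{Poi}(\Lambda)$ terms of an i.i.d. sequence. Let $G^\circ$ be the value of $G$ on the first $\lceil\Lambda\rceil$ terms. McDiarmid's inequality applies to $G^\circ$ with differences $2\kappa$. Also $|G-G^\circ|\le\kappa|V-\lceil\Lambda\rceil|$, which is controlled in mean and in probability by Poisson tail bounds. This gives (6).

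**Case 1: $n\ge kL$.** Here $nr\ge\sqrt{nk/L^3}$. Put

$$\bar n=n/k\ge L,\qquad Q=A'+B',\qquad v=\sqrt{Q+\bar n},\qquad \bar v=\sqrt{\lambda+\bar n}.$$

Then $\mathbb Ev\le\bar v$, $\sum_y\bar v_y^2\le2n$, and $\sum_y\bar v_y\le\sqrt{2nk}$. Let $Z$ be the estimator of (4) computed from $(A,B)$, with $\eta=10^4v/L^{3/2}$. Set

$$\tau=e^{L/4}\sqrt{\bar n},\qquad G_y=e^{L/4}\big(A'-B'-\sqrt L\,v\big)_+ .$$

Call a symbol *moderate* if $u\le4\sqrt L\,\bar v$.

*Second moment.* We have $|\cosh\sqrt z|\le e^{\operatorname{Re}\sqrt z}$ and $(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2$. Lemma 1 therefore gives

$$\begin{aligned}\mathbb E[Z^2\mid Q]&\le\eta^2\,\mathbb E\exp\Big\{2\sqrt{u_+/\eta}+2\big(\sqrt\lambda|\zeta_1|/\eta\big)^{1/2}\Big\}\\&\le2\eta^2\exp\Big\{2\sqrt{u_+/\eta}+\tfrac32(\lambda/\eta^2)^{1/3}\Big\}.\end{aligned}$$

The last step uses $2xy\le x^4/2+\frac32y^{4/3}$ and $\mathbb Ee^{|\zeta_1|^2/2}=2$.

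For a moderate symbol, the last exponent is at most $\frac L{16}\max\{1,\bar v^2/v^2\}^{1/3}$. If $Q\ge\lambda/2$, this is at most $L/8$. Otherwise it is at most $(L+\lambda)/16$, since $\bar v^2/v^2\le1+\lambda/L$. The latter event has probability at most $e^{-\lambda/8}$, and $v\le\bar v$ on it. Hence $\mathbb EZ^2\le C\bar v^2e^{L/8}$. The total clipping bias over moderate symbols is at most $C\sqrt{nk}\,e^{-L/8}$.

*Proof of (i).* All symbols are moderate, and $\mathbb EZ\le C\bar vL^{-3/2}$. Given $Q$, the difference $A'-B'$ is a sum of $Q\le v^2$ independent signs with nonpositive mean. Hoeffding's inequality gives

$$\mathbb EG_y\le e^{L/4}\,\mathbb E\int_{\sqrt Lv}^\infty e^{-t^2/(2v^2)}dt\le\bar ve^{-L/4}.$$

Summing over $y$ proves (i).

*Proof of (ii).* A moderate symbol has $\mathbb EZ\ge u_+/2-C\bar vL^{-3/2}$. For any other symbol, Jensen's inequality gives

$$\mathbb E\big([Z]_\tau+G_y\big)\ge e^{L/4}\big(u-\sqrt L\,\bar v-\sqrt{\bar n}\big)\ge u/2 .$$

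Summing and subtracting the clipping bias proves (ii).

*Proof of (iii).* Since $\bar n\ge L$, (6) applies with $\kappa=2e^{L/4}$ and $\Lambda\le n$. The deviation is at most $C\sqrt{nkL}\,e^{-L/4}\le Cnr$.

**Case 2: $n<kL$.** If $N>kL$, thin $M$ and $M'$ so that $N=kL$. This preserves (3) and at most doubles $r$. So assume $N\le kL$, and put

$$\ell=\log(ekL/n),\qquad c_0=1/400,\qquad J=\lfloor c_0L/\ell\rfloor,\qquad \beta=J^2/(c_0L).$$

If $J=0$ or $r=1$, then $r\ge c_0^2$. In that case the test that always accepts suffices, since $\sum_y(u_y)_+\le n$. Otherwise,

$$r=\frac k{NL}+\frac{\ell^2}{L^2},\qquad J\ge\frac{c_0L}{2\ell},\qquad \beta\le L,\qquad \frac1\rho\le e^\ell,\qquad k\le ne^{L/32}.\tag{7}$$

With $F$ as in (5), set $\theta=Le^{L/8}$, $\tau=e^{L/4}$, and

$$Z=\hat F\cdot1_{\{M'\le\theta\}},\qquad G_y=\min\big\{(A-B)_+,\ 2\rho(M'-\theta/4)_+\big\}.$$

*Real values of $F$.* For $z\ge0$ we have $z\chi(z)\le2$ and $\chi(z)\ge1/(8(1+z))$. The second bound follows from $\chi(z)\ge1/6-z/120$ on $[0,4]$ and $\chi(z)\ge1/(2z)$ on $[4,\infty)$.

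Put $\eta=\rho(m+\beta)/J^2$. Since $|u|\le\rho m$, the argument of $T_J$ lies in $[-1,1]$ when $u\le0$. Therefore

$$|F|\le\eta\ \text{ if }u\le0,\qquad F\ge u_+/8-\eta\ \text{ always}.\tag{8}$$

Moreover, by (7),

$$\sum_y\eta_y\le\frac n{J^2}+\frac{nk}{c_0NL}\le Cnr .$$

*Second moment.* Let $\tilde u,\tilde m$ be as in Appendix A, and put $R=|\zeta_1|^2+|\zeta_2|^2$ and $t=|\zeta_2|/\sqrt\beta$. For the principal square root and $m>0$,

$$|\sqrt{\tilde m}-\sqrt m|=\frac{|\tilde m-m|}{|\sqrt{\tilde m}+\sqrt m|}\le|\zeta_2| .$$

Hence $|\operatorname{Im}\sqrt{\tilde m/\beta}|\le t$, which also holds when $m=0$. The definition of $\chi$ and the identity $\chi(z)=\frac12\int_0^1(1-x)^2\cos(x\sqrt z)\,dx$ give $(1+|z|)|\chi(z)|\le3e^{|\operatorname{Im}\sqrt z|}$. Thus

$$\frac{|\chi(\tilde m/\beta)|}{\beta}\le\frac{3e^t}{|\tilde m|+\beta}.$$

Next, $m\le|\tilde m|+\sqrt m|\zeta_2|$ implies $m\le2|\tilde m|+|\zeta_2|^2$. Consequently,

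$$|\tilde u|/\rho\le m+\sqrt{m/\rho}\,|\zeta_1|\le4|\tilde m|+2R/\rho .$$

At $(\tilde u,\tilde m)$, the argument of $T_J$ therefore has modulus at most $e^t(13+6R/(\rho\beta))$. By (7), $1/(\rho\beta)\le2\ell e^\ell/J\le e^{2\ell}/J$. It follows that

$$|T_J|^2\le e^{2Jt}\Big[288\,e^{2\ell}\Big(1+\frac R{16J}\Big)\Big]^{2J}\le\exp\{2Jt+16J\ell+R/8\}.$$

Now $J\ell\le c_0L$ and $2Jt=2|\zeta_2|\sqrt{c_0L}\le R/8+8c_0L$. So $|T_J|^2\le e^{L/16+R/4}$. The prefactor in (5) has modulus at most $2m+R+L$, and Lemma 1 yields

$$\mathbb E\hat F^2\le C(m+L)^2e^{L/16}.$$

We also have $(m+L)\Pr(M'\le\theta)\le C\theta$. This is immediate for $m\le2\theta$, and follows from Chebyshev's inequality otherwise. Since $\sum_y(m_y+L)\le2kL$, the total clipping bias is at most

$$CkL\theta e^{L/16}/\tau\le CnL^2e^{-L/32}\le Cnr .$$

*Proof of (i).* Put $\omega=4m\sqrt{\rho/\theta}$. By (7),

$$\sum_y\omega_y\le4\sqrt{nN/\theta}\le4ne^{-L/32}\le Cnr .$$

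If $u\le0$, then $\mathbb EZ\le\eta$ by (8). By independence and Markov's inequality,

$$\mathbb EG_y\le\sqrt\lambda\,\Pr(M'>\theta/4)\le\sqrt{\rho m}\sqrt{4m/\theta}\le\omega .$$

Summing proves (i).

*Proof of (ii).* If $m\le\theta/2$, then $\Pr(M'\le\theta)\ge1/2$, and (8) gives $\mathbb EZ\ge u_+/16-\eta$.

If $m>\theta/2$, then $\mathbb EZ\ge-\eta$ and

$$G_y\ge A-B-\big(A-B-2\rho(M'-\theta/4)\big)_+ .$$

The variable inside the positive part has nonpositive mean and variance at most $5\rho m$. Together with $G_y\ge0$, this gives $\mathbb EG_y\ge u_+-\sqrt{5\rho m}\ge u_+-\omega$. Summing proves (ii).

*Proof of (iii).* Apply (6) with $\kappa=2$ and $\Lambda\le2kL$. The deviation is at most $CkLe^{-L/4}$, which is at most $Cnr$ by (7).

### C. Proof of Theorem 1, Part 1

If $n$ is bounded by a constant, then $r\ge c$, and the output $\emptyset$ suffices. So assume that $n$ is large.

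Fix $h\in\mathcal H$ and $s\in\mathcal S$. Let $(p,q)$ be either ordering of $(P_{Y_h|S=s},P_{Y_h})$. The variable $Y_h$ takes at most $k$ values. With $\pi_{\min}=\min_s\pi_s$, set

$$t=\frac{\pi_{\min}n}{20e^\varepsilon},\qquad a=tp,\qquad b=te^\varepsilon q,\qquad m=\frac N{10}P_{Y_h}.$$

Since $P_{Y_h|S=s}\le P_{Y_h}/\pi_{\min}$, condition (3) holds with sizes $(n/10,N/10)$. Moreover, $\sum_y(u_y)_+=t\,\mathsf E(p\|q)$.

To generate the counts, draw independent Poisson batch sizes and form histograms of disjoint batches of records. Samples from $P_{X|S=s}$ come from the records with label $s$ among the first $\lfloor n/2\rfloor$ labeled ones. Samples from $P_X$ come from the other records, of which there are at least $N/2$. The expected demands are at most $\pi_{\min}n/10$ and $3N/10$, respectively.

We reuse the same batches for every $h$. By Chernoff bounds, a shortage for some $s$ or ordering has probability at most $Ce^{-cn}\le1/10$. Off that event, the procedure coincides with one that has unlimited supplies, for which the Poisson model is exact.

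Sauer's lemma gives $|\mathcal H|\le(ek/d)^d=e^{dL}$. Hence all $2|\mathcal S||\mathcal H|$ tests from Proposition 1 are correct except with probability $1/40$. In that case every $h$ with $\Delta(h)=0$ passes all its tests, and every $h$ that passes has $\Delta(h)\le Cr$.

Output the set of largest empirical mass among $\emptyset$ and the sets that pass. By Hoeffding's inequality, all empirical masses are accurate to $\sqrt{D/(2N)}$ except with probability $1/80$. Since $D\le Ck/L^3$, the lost mass is at most $C\sqrt{k/(NL^3)}$, and it is trivially at most $1$. This is at most $Cr$: for $n\ge kL$ use $N\ge n$, and for $n<kL$ use

$$2\sqrt{\frac k{NL^3}}\le\frac k{NL}+\frac1{L^2}.$$

The total failure probability is below $1/4$.

### D. Proof of Lemma 2

We combine Chebyshev extrapolation with the change of measure used in [14], [15].

Let $g=W/(8J^2)$, and let $x_0,\dots,x_J$ be the extrema of $T_J$ rescaled to $[g,W]$. Lagrange interpolation gives weights $\gamma_j$ such that $f(-\eta)=\sum_j\gamma_jf(x_j)$ whenever $\deg f\le J$. The weights alternate in sign, so

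$$\sum_j|\gamma_j|=T_J\Big(1+\frac{2(g+\eta)}{W-g}\Big)\le\cosh\sqrt{8/7}<2 .$$

Here we used $T_J(1+z)\le\cosh(J\sqrt{2z})$.

Apply the interpolation formula to $(f(x)-f(0))/x$. It shows that the signed measure

$$\delta_{-\eta}-\delta_0+\sum_j\frac{\eta\gamma_j}{x_j}(\delta_{x_j}-\delta_0)$$

annihilates all polynomials of degree at most $J$, where $\delta_x$ denotes a point mass. Since $\sum_j\eta|\gamma_j|/x_j\le2\eta/g\le0.01$, its positive and negative parts have a common mass in $[1,1.01]$. Normalize them to obtain the laws of $w^{(1)}$ and $w^{(0)}$, respectively. Their first $J$ moments agree. Part 1 follows from the mass bound and $\sum_j\eta|\gamma_j|\le2\eta$.

For part 2, let $\mathcal L_w$ be the likelihood ratio of the Poisson law with means $\nu(w)$ to the one with means $\nu(W)$. Put $\kappa=\sum_i\nu_i'^2/\nu_i(W)$. Under the latter law,

$$\mathbb E[\mathcal L_w\mathcal L_{w'}]=e^{\kappa(w-W)(w'-W)} .$$

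By Cauchy–Schwarz and $|w-W|\le2W$,

$$4\,\mathrm{TV}^2\le\sum_{j>J}\frac{\kappa^j}{j!}\Big(\mathbb E(w^{(0)}-W)^j-\mathbb E(w^{(1)}-W)^j\Big)^2\le4\sum_{j>J}\frac{\xi^j}{j!}\le4\Big(\frac{e\xi}J\Big)^J .$$

### E. Proof of Theorem 1, Parts 2 and 3

*The class.* Put $d'=\min\{d,\lfloor k/2\rfloor\}$. Form $d'$ disjoint blocks, each consisting of $\lfloor k/(2d')\rfloor\le e^L$ pairs of symbols. There are $K\ge k/4$ pairs in total, and leftover symbols get probability zero. Let $\mathcal H$ consist of all unions of blocks. Its VC dimension is $d'$.

*The distributions.* The safe posteriors form the convex set

$$\mathcal K=\{q:\ e^{-\varepsilon}\le q_s/\pi_s\le e^\varepsilon\text{ for all }s\}$$

of probability vectors. A line through $\pi$ meets its relative boundary at two points $q^+$ and $q^-$. Write $\pi=p_+q^++p_-q^-$, where $p_\pm>0$ and $p_++p_-=1$.

Declare each block safe or unsafe by an independent fair coin. Each pair $j$ independently draws $w_j$ from the law of $w^{(0)}$ if its block is safe, and of $w^{(1)}$ otherwise. For $\sigma\in\{+,-\}$, give the symbol $(j,\sigma)$ the following vector, indexed by $s$:

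$$\text{(I)}\quad\nu_{j,\sigma}=p_\sigma(\lambda q^\sigma+w_j\pi),\qquad\text{or}\qquad\text{(II)}\quad\nu_{j,\sigma}=p_\sigma\big((\lambda-w_j)q^\sigma+w_j\pi\big).$$

Let $\Lambda$ be the sum of all entries, and set $P_{S,X}(s,x)=\nu_x(s)/\Lambda$. The parameters are:

| | $\lambda$ | $W$ | $\varrho$ |
|---|---|---|---|
| (I) | $800N/k$ | $L$ | $1$ |
| (II) | $800n/k$ | $\min\{\lambda,\sqrt{\lambda L}\}$ | $\max\{1,L/\lambda\}$ |

In both cases take

$$J=\Big\lceil\frac{C_1L}{\log(e\varrho)}\Big\rceil,\qquad \eta=c_1\min\{\lambda,\ W/J^2\},\qquad c_1=\frac{e^{-\varepsilon}}{30000},$$

with $C_1$ a large constant. All entries of $\nu$ are nonnegative. Substitution gives

$$\frac\eta\lambda\ge c\min\Big\{1,\frac k{NL}\Big\}\ \text{ in (I)},\qquad \frac\eta\lambda\ge c\min\Big\{1,\frac{\psi(n/(kL))}{L^2}\Big\}\ \text{ in (II)} .$$

It therefore suffices to show, in each case, that no learner is $(\delta,1/10)$-reliable for

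$$\delta=\frac{(e^\varepsilon-1)\eta}{400\lambda}.$$

*Safe and unsafe symbols.* The two vectors of each pair sum to a multiple of $\pi$, so $P_S=\pi$. Let $h^*$ be the union of the safe blocks. Each of its symbols has a posterior between $q^\sigma$ and $\pi$. Its complement consists of whole pairs and so has posterior $\pi$. Thus $\Delta(h^*)=0$ and $\mathrm{OPT}\ge P_X(h^*)$.

Let $\mathcal U$ be the set of symbols with $w_j=-\eta$. For each $\sigma$, choose $s$ with $q^\sigma_s/\pi_s\in\{e^\varepsilon,e^{-\varepsilon}\}$. For $x=(j,\sigma)\in\mathcal U$, the corresponding difference

$$P_{X|S}(x|s)-e^\varepsilon P_X(x)\qquad\text{or}\qquad P_X(x)-e^\varepsilon P_{X|S}(x|s)$$

equals $p_\sigma(e^\varepsilon-1)\eta/\Lambda$, in both constructions. Define the probability measure $\mu(j,\sigma)=p_\sigma/K$. Taking the larger contribution of the two signs, every set $h$ satisfies

$$\Delta(h)\ge\frac{(e^\varepsilon-1)\eta K}{2\Lambda}\,\mu(h\cap\mathcal U).\tag{9}$$

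*The blocks cannot be decoded.* Observe independent Poisson counts with means $\nu_x(s)$. Listed in random order, they form i.i.d. labeled records from $P_{S,X}$. Since $\Lambda\ge K\lambda/2$, with probability at least $0.99$ there are at least $N$ records in (I), or at least $n$ in (II). In (II), $P_X=\mu$ is fixed, so unlabeled records can be simulated. We can thus run the learner on these counts, and output $\emptyset$ if there are too few.

Apply Lemma 2 to one pair. In (I), $\nu_{j,\sigma}\ge p_\sigma W\pi$ at $w_j=W$, so we may take $\xi=4L$. In (II), $\nu_{j,\sigma}\ge p_\sigma\lambda e^{-\varepsilon}\pi$ there, so we may take $\xi=4e^{3\varepsilon}W^2/\lambda$. In both cases $\xi\le CL/\varrho$.

For large $C_1$ we have $J/(e\xi)\ge\sqrt{e\varrho}$. The total variation for one pair is then at most $e^{-C_1L/4}\le e^{-4L}$. For a whole block it is at most $e^{-3L}<0.1$. The blocks are independent, so each symbol of a block lies in $\hat h\triangle h^*$ with probability at least $0.45$. Hence

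$$\mathbb E\,\mu(\hat h\triangle h^*)\ge0.45 .\tag{10}$$

*A reliable learner would decode them.* Let $V=\sum_j|w_j|/(K\lambda)$. Then $\mathbb EV\le3\eta/\lambda\le10^{-4}$, so $V\le0.01$ with probability at least $0.99$. On that event $\Lambda\le2K\lambda$, and $P_X$ is within total variation $0.01$ of $\mu$.

Suppose the learner is $(\delta,1/10)$-reliable. With probability at least $0.73$, there are enough records, $V\le0.01$, and the learner succeeds. Then $\mu(h^*)-\mu(\hat h)\le0.12$, and (9) gives $\mu(\hat h\cap\mathcal U)\le0.01$. Therefore

$$\mu(\hat h\triangle h^*)=2\mu(\hat h\setminus h^*)+\mu(h^*)-\mu(\hat h)\le0.14+2\mu\big(\mathcal X\setminus(h^*\cup\mathcal U)\big).$$

By Lemma 2, the last term has expectation at most $0.01$. So $\mathbb E\,\mu(\hat h\triangle h^*)\le0.27+0.14+0.01=0.42$, contradicting (10). This proves part 2.

For part 3, use $(k,d)=(k_0,1)$ and place the single block inside the given member of $\mathcal H$. Up to a null set, $h^*$ is then that member or $\emptyset$. Thus $\mathrm{OPT}\ge P_X(h^*)$ still holds, and the argument is unchanged.

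### F. Proof of Proposition 2

Let $\mathbf e_s$ be the point mass at $s$. Fix $t\in(0,1)$ small enough that both $q^\pm=\pi\pm t(\mathbf e_s-\pi)$ lie in $\mathcal K$. Take $K=\lfloor k/2\rfloor$ pairs, and put

$$W=L=\log(ek),\qquad J=\lceil C_1L\rceil,\qquad \lambda=\frac W{1600J^2},\qquad \eta=(1-t)\lambda .$$

Give the two symbols of pair $j$ the vectors $\lambda q^++w_j\pi$ and $\lambda q^-$, and normalize by the total $\Lambda$. Again $P_S=\pi$.

Under the first prior, all $w_j$ are independent copies of $w^{(0)}$, and $X$ is $\varepsilon$-lift private. Under the second, they are independent copies of $w^{(1)}$. When $w_j=-\eta$, the first symbol of pair $j$ has vector $t\lambda\mathbf e_s$, so it determines $S$.

All limits below are as $k\to\infty$. We have $\Lambda\ge K\lambda\ge100N$ if $c$ is small, and $K\lambda\to\infty$. The Poisson counts therefore supply $N$ records with probability $1-o(1)$. As in Appendix E, their laws under the two priors differ by at most $Ke^{-4L}=o(1)$. Under either prior, $\sum_jw_j$ has mean at most $3K\lambda$ and variance at most $3K\lambda W$. Hence $\Lambda\le6K\lambda$ with probability $1-o(1)$.

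Under the first prior, each first symbol then has mass at least $1/(6K)$. A set of mass at least $0.9$ must contain at least $0.4K$ of them. So the learner releases at least $0.4K$ first symbols with probability at least $3/4-o(1)$, and the same holds under the second prior.

Under the second prior, with probability $1-o(1)$, all but $0.02K$ first symbols determine $S$, and each of these has mass at least $t/(6K)$. The released symbols that determine $S$ thus have total mass at least $0.38\,t/6$, with probability at least $3/4-o(1)$. For large $k$ this exceeds $2/3$, so some realization of the $w_j$ gives the required distribution.
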